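# A Short Proof of Local SQP Convergence for Nonlinear Programs with Star-Shaped Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Logical conditions in an optimization model can often be collected in one non-convex set $Z$, so that the constraints read $g(x)\in Z$ with smooth $g$. Scholtes showed that sequential quadratic programming (SQP), with $Z$ retained in the subproblems, converges locally quadratically to a regular stationary point, provided that $Z$ is locally star-shaped there and that strict complementarity and a second order condition hold. We give a simpler, self-contained proof under the same assumptions. Near the origin the feasible set of the subproblem is star-shaped about the Newton step, and one identity shows that the objective increases along every feasible ray from that step. The Newton step is therefore a local minimizer of the subproblem and its only stationary point near the origin. We also give a short proof of the convex first order optimality condition, which needs only regularity and local star-shapedness.

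## 1 Introduction

Many optimization models are smooth except for a few alternatives. A plant is limited by the scarcer of two inputs, say, or a contact carries force only when the gap is closed. Scholtes [13] proposed to keep such alternatives in a fixed set $Z$ and the nonlinearities in a smooth map $g$. One can then linearize $g$ without touching $Z$. The main result of [13] is that the resulting SQP method retains the local quadratic convergence known from ordinary nonlinear programming [11, 14]. The assumptions are local star-shapedness of $Z$, regularity, strict complementarity and a second order condition.

The difficulty is to show that the non-convex subproblem selects the Newton step. In [13, Section 5] the implicit function theorem is used to parametrize the critical points of the subproblem, together with their multipliers, by the value of the linearized constraint. A characterization of stationarity through multipliers, developed beforehand, is applied both to the Newton step and to its competitors. The competitors are excluded by an orthogonality argument and a perturbation of their multipliers, and the rate is taken from the theory of Newton's method.

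We know of no other proof at this level of generality. For complementarity constraints, Luo, Pang and Ralph [6] analyze a related method that works on one smooth branch at a time. Nurkanović [9] has recently analyzed Scholtes' method for such constraints, building on the work of Bonnans [1]. He dispenses with strict complementarity, which we do not, but his argument passes through the branch programs and parametric sensitivity theory. For finite unions of polyhedra, Mehlitz [8] derives optimality conditions and, under regularity and a second order condition, the isolatedness of strongly stationary points.

Our proof solves one linear system and then differentiates the objective of the subproblem along the segment from the Newton step to any other small feasible step. The derivative is the sum of a positive and a nonnegative term, see (8) below. Competing points thus need no parametrization and no multipliers. The implicit function theorem, the multiplier characterization of stationarity and the orthogonality argument all drop out. The same identity shows that the Newton step *minimizes* the subproblem locally, whereas the argument in [13] establishes its stationarity.

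The ingredients are classical. The one that [13] does not use is the lemma of Finsler [3] and Debreu [2], which we prove in two sentences. The two terms in (8) involve the Hessian and the multiplier update of the augmented Lagrangian of Hestenes [4] and Powell [10]. Segments in $Z$ and perturbed multipliers already occur in [13], and monotonicity along rays has been studied as a generalization of convexity, see e.g. [5]. What we add is the observation that these ingredients combine into one identity that settles the subproblem.

Sections 2 and 3 state the problem and recall the terminology of [13]. Section 4 proves the first order optimality condition. Section 5 proves the convergence theorem and does not depend on Section 4.

## 2 Problem Statement and Examples

We consider

$$
\begin{array}{ll}\min & f(x)\\ s.t. & g(x)\in Z,\end{array}\tag{1}
$$

where $Z\subseteq\mathbb R^m$ is closed and $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are smooth. Locally Lipschitz second derivatives suffice. We write $\nabla f$ for the gradient as a column, $\nabla g$ for the $m\times n$ Jacobian, and $L(x,\lambda)=f(x)+\lambda^\top g(x)$ for the Lagrangian. Norms are Euclidean.

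The set $Z$ is *locally star-shaped* at $\bar z\in Z$ if $\bar z$ has a neighborhood $V$ such that the segment from $\bar z$ to any point of $Z\cap V$ lies in $Z\cap V$. Finite unions of closed convex sets have this property at each of their points. This covers ordinary, complementarity and max-min constraints. A decomposition into finitely many convex pieces need not exist, however, as the cone $\{z\in\mathbb R^3\mid z_3=\|(z_1,z_2)\|\}$ shows at its vertex.

## 3 Terminology

### 3.1 Active Components

A component is *inactive* at $\bar z\in Z$ if, within some neighborhood of $\bar z$, changing only that component of a point never affects membership in $Z$. Otherwise it is *active*. The function $g_i$ is active at a feasible point $x$ if the $i$-th component is active at $g(x)$.

For the rest of the paper we fix a feasible point $x^*$ such that $Z$ is locally star-shaped at $g(x^*)$. Translating $g$ and $Z$ by the same vector, we may assume $g(x^*)=0$. Let $\mathcal A$ be the set of active indices at $x^*$ and put $h=g_{\mathcal A}$.

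Choose an open cube $Q$, centered at the origin, inside $V$ and inside the neighborhoods belonging to the inactive components. The *reduced structure set* $S=\{y_{\mathcal A}\mid y\in Z\cap Q\}$ contains the origin and satisfies

$$
y\in Z\iff y_{\mathcal A}\in S\quad(y\in Q),\qquad\qquad tS\subseteq S\quad(0\le t\le1).\tag{2}
$$

The equivalence follows by changing the inactive components one at a time, and the inclusion follows from star-shapedness. By (2), near any $y\in Q$ with $y_{\mathcal A}=0$ the set $Z$ is a translate of its part near the origin. The active set at such a point is therefore again $\mathcal A$.

### 3.2 Regularity, Stationarity and Strict Complementarity

A feasible point $x$ is *regular* if the gradients of its active constraint functions are linearly independent. It is *stationary* if $\nabla f(x)^\top d\ge0$ for all sufficiently small $d$ with $g(x)+\nabla g(x)d\in Z$. A *multiplier* at $x$ is a vector $\lambda$ with $\nabla_xL(x,\lambda)=0$ whose inactive components vanish. A regular point has at most one multiplier.

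A multiplier $\lambda^*$ at $x^*$ satisfies *strict complementarity* if $\lambda^*_{\mathcal A}$ has an open neighborhood $W$ such that, for each $\nu\in W$, the origin is a local maximizer of $\nu^\top z$ over $S$. This is the condition attached to problem (10) of [13]. Since $tS\subseteq S$, it amounts to

$$
\nu^\top z\le0\qquad\text{for all }\nu\in W,\ z\in S.\tag{3}
$$

## 4 Lagrange Multipliers

Let $S^\circ=\{\nu\mid\nu^\top z\le0\ \ \forall z\in S\}$, a closed convex cone. By (2), a multiplier $\lambda$ satisfies $\lambda_{\mathcal A}\in S^\circ$ exactly when it lies in the polar of the cone of feasible directions of $Z$ at the origin. The next statement therefore combines Proposition 3.2, Corollary 4.1 and the regular star-shaped case of Proposition 4.1 of [13].

The result can also be obtained from the change of coordinates rule for normal cones [12, Exercise 6.7]. We instead apply McShane's penalty argument [7] to one segment of $S$ at a time. As in the theory of complementarity constraints [6], uniqueness of the multiplier ties the segments together.

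**Proposition 4.1** *Let $x^*$ be regular and let $Z$ be locally star-shaped at $g(x^*)$. Then $x^*$ is stationary if and only if it has a multiplier $\lambda$ with $\lambda_{\mathcal A}\in S^\circ$. Both conditions hold if $x^*$ is a local minimizer of (1).*

**Proof.** Let $x^*$ minimize $f$ over the feasible points of a closed ball $B$ around $x^*$ with $g(B)\subseteq Q$. Fix $z\in S$ and let $(x_k,t_k)$ minimize

$$
f(x)+\|x-x^*\|^2+t^2+k\|h(x)-tz\|^2
$$

over $B\times[0,1]$. The minimum is at most $f(x^*)$. Any accumulation point $(x,t)$ therefore satisfies $h(x)=tz\in S$ and $f(x)+\|x-x^*\|^2+t^2\le f(x^*)$. By (2) this $x$ is feasible, so $(x,t)=(x^*,0)$. For large $k$, then, $x_k$ is interior to $B$ and $t_k<1$. Differentiating in $x$ and in $t$, with $\nu_k=2k(h(x_k)-t_kz)$, gives

$$
\nabla f(x_k)+2(x_k-x^*)+\nabla h(x_k)^\top\nu_k=0,\qquad \nu_k^\top z\le2t_k .
$$

By regularity, $\nu_k$ converges to the unique solution $\nu$ of $\nabla f(x^*)+\nabla h(x^*)^\top\nu=0$, and $\nu^\top z\le0$. As $\nu$ does not depend on $z$, it lies in $S^\circ$. Extending it by zeros gives $\lambda$.

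If $x^*$ is stationary, the same argument applies to the linearizations of $f$ and $g$ at $x^*$. Conversely, let $\lambda$ be as stated. For small $d$ with $\nabla g(x^*)d\in Z$ we have $\nabla h(x^*)d\in S$, and hence $\nabla f(x^*)^\top d=-\lambda_{\mathcal A}^\top\nabla h(x^*)d\ge0$. Q.E.D.

## 5 Sequential Quadratic Programming

At an iterate $(x,\lambda)$ the SQP subproblem is

$$
\begin{array}{ll}\min\limits_p & q(p)=\nabla f(x)^\top p+\frac12p^\top\nabla^2_{xx}L(x,\lambda)\,p\\ s.t. & g(x)+\nabla g(x)p\in Z.\end{array}\tag{4}
$$

It has the form (1), so the terminology of Section 3 applies to it. The method takes a stationary point $d$ of least norm, with multiplier $\mu$, and moves to $(x+d,\mu)$. As in [13], a restriction to small steps is needed. For $\min\{x-\frac12x^2\mid x\ge0\}$ the point $x^*=0$ meets all the assumptions below, yet (4) always has the stationary point $p=1-x$.

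**Theorem 5.1** *Let $x^*$ be a regular stationary point of (1) with multiplier $\lambda^*$. Assume that*

- *$Z$ is locally star-shaped at $g(x^*)$,*
- *$\lambda^*$ satisfies strict complementarity,*
- *$u^\top\nabla^2_{xx}L(x^*,\lambda^*)u>0$ for all $u\ne0$ with $\nabla g_{\mathcal A}(x^*)u=0$.*

*Then there are $\delta,\rho,C>0$ such that the following holds whenever $\eta=\|(x,\lambda)-(x^*,\lambda^*)\|\le\rho$.*

1. *Subproblem (4) has exactly one stationary point $d$ in the ball $\|p\|<\delta$, and $d$ is the unique minimizer of $q$ over the feasible points of this ball.*
2. *The active set at $d$ is $\mathcal A$, the multiplier $\mu$ at $d$ exists and is unique, and*
$$
\|(x+d,\mu)-(x^*,\lambda^*)\|\le C\eta^2.\tag{5}
$$

*Started within distance $\rho$ of $(x^*,\lambda^*)$, the SQP method is well defined and converges quadratically to $(x^*,\lambda^*)$.*

**Proof.** Write $H=\nabla^2_{xx}L(x,\lambda)$ and $J=\nabla h(x)$, with values $H_*$ and $J_*$ at $(x^*,\lambda^*)$. The open sets $\{u\mid u^\top H_*u+\kappa\|J_*u\|^2>0\}$ increase with $\kappa>0$ and, by the second order condition, cover the unit sphere. By compactness one of them contains the sphere, and we fix its $\kappa$. For small $\eta$, the matrix $M=H+\kappa J^\top J$ is then positive definite and $J$ has full row rank.

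*The Newton step.* Define $(d,\nu)$ by

$$
Hd+J^\top\nu=-\nabla f(x),\qquad Jd=-h(x).\tag{6}
$$

The matrix of this system is nonsingular: a solution of the homogeneous system has $d^\top Md=d^\top Hd=-\nu^\top Jd=0$, so $d=0$ and then $\nu=0$. By continuity its inverse is bounded for small $\eta$. Taylor expansion at $x$, together with $H=\nabla^2_{xx}L(x,\lambda^*)+O(\eta)$, gives

$$
\begin{aligned}
0&=\nabla_xL(x^*,\lambda^*)=\nabla f(x)+J^\top\lambda^*_{\mathcal A}+H(x^*-x)+O(\eta^2),\\
0&=h(x^*)=h(x)+J(x^*-x)+O(\eta^2).
\end{aligned}
$$

Thus $(x^*-x,\lambda^*_{\mathcal A})$ solves (6) up to an error $O(\eta^2)$. This proves (5), with $\mu$ the extension of $\nu$ by zeros. In particular $(d,\nu)\to(0,\lambda^*_{\mathcal A})$ as $\eta\to0$.

*The other feasible steps.* For a step $p$ put $u=p-d$ and $z=h(x)+Jp$. By (6), $z=Ju$. By continuity we can fix $\delta$, and then $\rho$, so small that $C\rho\le\frac12$ and that $\eta\le\rho$ implies $\|d\|<\delta$ and

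$$
g(x)+\nabla g(x)p\in Q,\qquad \nu+\kappa z\in W\qquad\text{for all }\|p\|<\delta.\tag{7}
$$

By (2), a point $p$ of this ball is feasible if and only if $Ju\in S$. So $d$ is feasible, and so is the segment from $d$ to any feasible $p$ in the ball. Since $\nabla q(d)=-J^\top\nu$, every such $p\ne d$ satisfies

$$
\boxed{\ \nabla q(p)^\top u\;=\;u^\top Hu-\nu^\top z\;=\;u^\top Mu-(\nu+\kappa z)^\top z\;>\;0.\ }\tag{8}
$$

Here $u^\top Mu>0$ by the choice of $\kappa$, and $(\nu+\kappa z)^\top z\le0$ by (3) and (7).

Hence $-u$ is a feasible descent direction at $p$, and $p$ is not stationary. Applied at the points $d+tu$, $0<t\le1$, inequality (8) shows that $q$ increases strictly along the segment, so $q(p)>q(d)$. The point $d$ itself is stationary: (7) with $p=d$ gives $\nu\in W$, and therefore $\nabla q(d)^\top u=-\nu^\top z\ge0$ for every feasible $p$ in the ball. This proves the first assertion.

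The point $y=g(x)+\nabla g(x)d$ lies in $Q$ and has $y_{\mathcal A}=0$, so its active set is $\mathcal A$ by Section 3.1. The first equation of (6) now says that $\mu$ is a multiplier at $d$, and it is unique because $J$ has full row rank. This completes the second assertion.

Finally, $d$ is the stationary point of least norm, so the method moves to $(x+d,\mu)$. By (5) and $C\rho\le\frac12$, the new error is at most $C\eta^2\le\eta/2$. The last assertion follows by induction. Q.E.D.
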